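# Tracking Shifts Chosen by an Adaptive Adversary in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-armed bandits whose mean rewards are changed by an *adaptive* adversary, when neither the number $L$ of changes nor their total variation $V$ is known. Against an oblivious adversary, the rate $\sqrt{LT}\wedge V^{1/3}T^{2/3}$ can be attained without this knowledge. Suk and Kim (2025) obtained such rates against an adaptive adversary in an infinite-armed model, and left the finite-armed case open.

We show that this rate is unattainable, and we determine what replaces it. Fix the number of arms. Among algorithms with regret $B$ in stationary environments, the optimal dynamic regret is, up to logarithmic factors and capped at $T$,
$$B+\sqrt{LT}\wedge V^{1/3}T^{2/3}+\frac TB\Big(L\wedge\big(V+(BV)^{\gamma}\big)\Big).$$
Here $\gamma=1/3$ if the adversary sees only past actions, and $\gamma=2/5$ if it also sees past rewards. One algorithm attains this bound for all $L$ and $V$ and for both adversaries. For example, with $B=\sqrt T$ and $V=1$, letting the adversary see the rewards raises the optimal regret from $T^{2/3}$ to $T^{7/10}$. We also show that the infinite-armed guarantee fails once the top reward value is unknown, and we find the optimal trade-off in that setting.

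## 1 Introduction

In a non-stationary multi-armed bandit (MAB), an agent repeatedly plays one of $K$ arms whose mean rewards change over time. It competes with the best arm of each round. Over $T$ rounds with $L$ changes of total variation $V$, the minimax regret for fixed $K$ is of order $\sqrt T+\sqrt{LT}\wedge V^{1/3}T^{2/3}$ (Auer et al., 2002; Besbes et al., 2019). A central result of the area is that this rate needs no knowledge of $L$ or $V$ (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021).

These parameter-free guarantees assume that the changes are fixed before play. The algorithms look for changes during randomly timed bursts of exploration, and an environment that reacts to the agent can wait out a burst. Yet many changes are reactions: users tire of what they are shown, and competitors respond to what sells.

Suk and Kim (2025) proved optimal parameter-free bounds against an adversary that sees past actions and rewards. Their model has infinitely many arms and a top reward value known to equal $1$. They pointed out that no such result was known for finitely many arms.

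This paper resolves that question for every fixed $K$, up to logarithmic factors. The table gives the optimal rates for algorithms whose stationary regret is $\tilde O(\sqrt T)$. It omits an additive $\sqrt T$ and the cap at $T$.

| The adversary sees | At most $L$ changes | Variation at most $V$ |
|---|---|---|
| nothing (known) | $\sqrt{LT}$ | $V^{1/3}T^{2/3}$ |
| actions | $L\sqrt T$ | $V^{1/3}T^{2/3}+V\sqrt T$ |
| actions and rewards | $L\sqrt T$ | $V^{2/5}T^{7/10}+V\sqrt T$ |

### 1.1 More on Related Works

Against oblivious adversaries, adaptation has been extended to best-arm switches and significant shifts (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023), and recently to switching regret on arbitrary loss sequences (Zhang, 2026). Rumi et al. (2026) allow an adaptive adversary in unconstrained linear bandits, by a method that relies on the unbounded action set.

The closest negative results are those of Marinov and Zimmert (2021) and Qian and Wei (2026). They show that an adaptive adversary making $S$ changes forces a trade-off between static regret and switching or dynamic regret, whose product must be of order $ST$. Their static regret is measured in environments that themselves change. Their theorems are therefore consistent with dynamic regret $\sqrt{(L+1)T}$ for every $L$. Our lower bounds constrain the algorithm only on stationary instances. When only $L$ is bounded, our trade-off has the same shape as theirs and its proof is elementary. The dependence on $V$, the separation between the two adaptive adversaries, and the matching algorithm have no counterpart there.

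We use several earlier ideas. Attacking an arm that a stationary guarantee forces the agent to neglect goes back to Garivier and Moulines (2011). Quadratic statistics and sparse random-sign alternatives come from nonparametric testing (Lepski and Spokoiny, 1999; Ingster and Suslina, 2003). Our sampling rule combines layered elimination (Auer, 2002) with inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Our forecaster is a halving algorithm (Littlestone, 1988), and one step of its analysis is the description-length argument of adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015).

### 1.2 Contributions

- We prove lower bounds for every algorithm, jointly in $L$ and $V$ (Theorem 1). They use a construction that hides a biased coin through feedback while rarely changing its bias (Lemma 2).
- We give an algorithm that matches these bounds with high probability, in terms of the realized $L$ and $V$ (Theorem 3). Its one-parameter family nearly dominates every other algorithm (Corollary 4).
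- For infinite-armed bandits with shape parameter $\beta\ge1$, we find the cost of not knowing the top reward value (Theorem 5).

## 2 Setup

### 2.1 Non-Stationary Bandits with Adaptive Adversaries

Let $2\le K\le T$. In round $t$, the adversary assigns to each arm $a\in[K]$ a distribution on $[0,1]$ with mean $\mu_t(a)$. Without seeing these, the agent plays an arm $a_t$ and observes a reward $Y_t$ drawn from that arm's distribution. The two players have independent private random seeds. The adversary is

- **oblivious** if its choices depend only on its seed;
- **action-adaptive** if they may also depend on $a_1,\dots,a_{t-1}$;
- **fully adaptive** if they may further depend on $Y_1,\dots,Y_{t-1}$.

It is **rested** if only the arm just played can change. The adversary of Suk and Kim (2025) is rested and fully adaptive.

The gap of arm $a$ is $\delta_t(a):=\max_{a'}\mu_t(a')-\mu_t(a)$, and the regret is $\mathbf R_T:=\sum_t\delta_t(a_t)$.

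### 2.2 Non-Stationarity Measures

The realized number of changes and total variation are
$$L_T:=\sum_{t=2}^T\mathbf 1\{\mu_t\ne\mu_{t-1}\},\qquad V_T:=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty .$$
For a given algorithm, $\mathcal R^{\rm act}(L,V)$ is the supremum of $\mathbb E\mathbf R_T$ over action-adaptive adversaries with $L_T\le L$ and $V_T\le V$ almost surely. We define $\mathcal R^{\rm full}(L,V)$ in the same way for fully adaptive adversaries.

The algorithm's **stationary regret** is the supremum of $\mathbb E\mathbf R_T$ over instances whose distributions never change. It is always $\Omega(\sqrt{KT})$, already on Bernoulli instances (Auer et al., 2002).

With $\gamma_{\rm act}:=1/3$ and $\gamma_{\rm full}:=2/5$, define for $\mathsf x\in\{{\rm act},{\rm full}\}$
$$\rho(L,V):=\sqrt{LT}\wedge V^{1/3}T^{2/3},\qquad \Phi^{\mathsf x}_B(L,V):=B+\rho(L,V)+\frac TB\Big(L\wedge\big(V+(BV)^{\gamma_{\mathsf x}}\big)\Big).$$

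Throughout, $\Lambda:=20\ln T$. The symbols $\lesssim$ and $O$ hide absolute constants. In the finite-armed problem, $\tilde O$ hides a fixed polynomial in $K$ and $\log T$.

## 3 Regret Lower Bounds

**Theorem 1.** *Let an algorithm have stationary regret $B$. For all $L,V\in[0,T]$ and $\mathsf x\in\{{\rm act},{\rm full}\}$,*
$$\mathcal R^{\mathsf x}(L,V)\gtrsim\frac{T\wedge\Phi_B^{\mathsf x}(L,V)}{\log^2T}.$$
*Moreover, $\mathcal R^{\rm act}(L,V)\gtrsim T\wedge \frac{KT}{B}(L\wedge V)$. The terms involving $T/B$ are forced by rested adversaries with Bernoulli rewards.*

The main tool concerns a single coin. A **bias process** is a sequence $(\theta_s,X_s)_{s\ge1}$ in $[-1,1]\times\{\pm1\}$ with $\mathbb E[X_s\mid\theta_{\le s},X_{<s}]=\theta_s$.

**Lemma 2 (Hiding a bias).** *Let $J\ge1$ be an integer and let $0<\Delta\le2^{-J}$. There is a bias process such that, for all $s$ and $n$:*

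1. $|\theta_s|\le2^{J-1}\Delta$;
2. $\mathbb P(\theta_s=\Delta\mid X_{<s})\ge1/64$;
3. $|\mathbb E[X_s\mid X_{<s}]|\le2^{-J}\Delta$;
4. $\mathbb E\,\#\{s\le n:\theta_{s+1}\ne\theta_s\}\le67J^2\Delta^2n$.

A constant bias $\Delta$ is detected after about $\Delta^{-2}$ tosses. The lemma says that $O(J^2)$ changes per $\Delta^{-2}$ tosses make the *visible* bias exponentially small in $J$.

*Proof of Theorem 1 (Outline).* Appendix A proves both statements in full. An algorithm with stationary regret $B$ can afford about $n=B/\Delta$ pulls of an arm with gap of order $\Delta$. The adversary makes such an arm optimal for part of the time, while its rewards keep nearly their original law.

**• Without seeing rewards.** The adversary splits the pulls into blocks and gives a few of them a bias of random sign. Blocks of length one are invisible, which yields the term $V$. Blocks of length about $\Delta^{-2}$ are invisible if about $\sqrt{n\Delta^2}$ of them are biased, which yields $(BV)^{1/3}$.

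**• Seeing rewards.** The adversary can now compute the agent's posterior and steer it. A visible bias below $n^{-1/2}$ cannot be detected, so we apply Lemma 2 with $4^J\approx M:=n\Delta^2=B\Delta$. This takes about $M$ changes of size at most $M^{3/2}/B$, and it causes regret $T\Delta=TM/B$. Setting $M^{5/2}/B=V$ yields $(BV)^{2/5}$. ∎

## 4 Optimally Tracking Unknown Adaptive Non-Stationarity

### 4.1 Intuition for Layered Exploration

To target regret $T\varepsilon$, we may sample an arm of apparent gap $\alpha$ at rate $\varepsilon/\alpha$. We keep one layer for each dyadic $\alpha$ and draw the layer afresh in every round. There are then no bursts for the adversary to wait out. The additional regret is at most about $1/\varepsilon$ times the squared error of our forecasts on the sampled arms. So $\varepsilon$ should double when this error exceeds $T\varepsilon^2$.

**Key Challenges:**

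(a) The forecast error is not observed. The squared residuals are dominated by the reward variance, which is unknown and chosen by the adversary.

(b) The means can depend on past noise. The usual unbiased estimators of a squared error then become biased, and Lemma 2 shows that this bias can cancel the signal.

### 4.2 Our New Approach: Tracking Residual Correlations

Suk and Kim (2025) restart when the empirical regret is large, which requires knowing the top reward value. We restart when nearby residuals are correlated. Products of distinct residuals do not involve the variance, which deals with (a). For (b), we show that cancelling these correlations costs the adversary variation.

Each pair of a layer and an arm has its own **stream** of rewards $y_1,y_2,\dots$, processed as follows.

> **Algorithm 1: Lazy Forecaster**
>
> To start a *phase*, set $\mathcal C\leftarrow\{0,1/T,\dots,1\}$ and let $f$ be a median element of $\mathcal C$.
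>
> For $s=1,2,\dots$:
> 1. Forecast $f_s:=f$ and receive $y_s$.
> 2. Delete each $c\in\mathcal C$ with $|\sum_{u\in I}(y_u-c)|>5\sqrt{\Lambda|I|}$ for some interval $I$ of the current phase ending at $s$.
> 3. If $f$ was deleted, **update**: let $f$ be a median element of $\mathcal C$, or start a new phase if $\mathcal C=\emptyset$.

The updates split the stream into **runs**, on each of which the forecast is constant. After $n$ samples, let $H$ be one plus the number of updates. For an integer $\tau\ge2$, cut each run from its start into **blocks** of length $\tau$, the last possibly shorter. Call this partition $\mathcal P_\tau$. The stream's **certificate** is
$$\hat S:=H+\max_{2\le\tau\le T}\Big(D_\tau-14\Lambda\sqrt{n/\tau}\Big)_+,\qquad D_\tau:=\frac1\tau\sum_{I\in\mathcal P_\tau}\ \sum_{\substack{s,s'\in I\\ s\ne s'}}(y_s-f_s)(y_{s'}-f_{s'}).$$

> **Algorithm 2: Restarting Layered Elimination**
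>
> **Input:** $B\in[\sqrt T,T]$. Set $m\leftarrow\lfloor\log_2(T/B)\rfloor$.
>
> To start an *episode*, set $\varepsilon:=2^{-m}$ and open a new stream for each $(i,a)\in\{0,\dots,m\}\times[K]$. Write $f_{t,i}(a)$ for its forecast at round $t$.
>
> In each round $t$:
> 1. Set $\mathcal G_{t,0}:=[K]$ and $\mathcal G_{t,i+1}:=\{a\in\mathcal G_{t,i}:f_{t,i}(a)\ge\max_{a'\in\mathcal G_{t,i}}f_{t,i}(a')-2^{-i}\}$.
> 2. Draw $i_t=i$ with probability $q_i:=2^i/(2^{m+1}-1)$. Play $a_t$ uniformly from $\mathcal G_{t,i_t}$.
> 3. Feed $Y_t$ to stream $(i_t,a_t)$.
> 4. **Restart Test:** if $m\ge1$ and this stream has $\hat S>T\varepsilon^2$, set $m\leftarrow m-1$ and start a new episode.

The input $B$ selects a point on the trade-off and carries no information about the environment. The choice $B=\sqrt T$ gives the rates in the table of Section 1.

### 4.3 Regret Upper Bound

**Theorem 3.** *Against any fully adaptive adversary, Algorithm 2 satisfies, with probability $1-O(1/T)$,*
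$$\mathbf R_T\le\tilde O\big(\Phi^{\rm full}_B(L_T,V_T)\big).$$
*If the adversary is action-adaptive, the same holds with $\Phi_B^{\rm act}$.*

*Proof (Outline).* The full proof is in Appendix B.

**• Restarts are justified.** Every certificate is $\tilde O(1+L_T\wedge V_T^{2/3}T^{1/3})$. Hence $T\varepsilon$ never exceeds $\tilde O(B+\rho(L_T,V_T))$.

**• Undetected error is expensive.** At scale $\tau$, noise hides a squared error of $\sqrt{n/\tau}$, and an adversary with variation $v$ can hide a further $v\sqrt\tau$. Optimizing over $\tau$ in each layer gives the exponent $2/5$.

**• Lazy forecasts leak little.** An action-adaptive adversary learns about the noise only through our updates, of which there are $\tilde O(T\varepsilon^2)$. A union bound over all lists of updates removes the term $v\sqrt\tau$. This gives the exponent $1/3$. ∎

**Corollary 4.** *For every algorithm $\mathsf A$, there is an input $B$ such that*
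$$\mathcal R^{\mathsf x}_{\text{Alg. 2}}(L,V)\le\tilde O\big(\mathcal R^{\mathsf x}_{\mathsf A}(L,V)\big)\quad\text{for all }L,V\in[0,T]\text{ and both }\mathsf x\in\{{\rm act},{\rm full}\}.$$

*Proof.* Let $B$ be the larger of $\sqrt T$ and the stationary regret of $\mathsf A$. It is within a constant factor of the latter. Apply Theorems 1 and 3, together with $\mathbf R_T\le T$. ∎

**Remark 1.** When only $L$ is bounded, the dependence on $K$ is also tight. The optimal trade-off is $T\wedge(B+KLT/B)$ up to one factor of $\log T$. It is attained by exponential weights with a fixed learning rate and no change detection (Appendix D).

## 5 Infinite-Armed Bandits with an Unknown Top Value

We return to the model of Suk and Kim (2025), but no longer tell the agent the top value $\mu^*\le1$. Each new arm draws its initial mean $\mu$ from an unknown reservoir on $[0,\mu^*]$ that satisfies
$$\kappa_1x^\beta\le\mathbb P(\mu^*-\mu<x)\le\kappa_2x^\beta\qquad(0\le x\le1).\tag{1}$$
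A rested, fully adaptive adversary makes at most $L$ changes and keeps all means in $[0,\mu^*]$. The regret is $\sum_t(\mu^*-\mu_t(a_t))$. In this section, $\tilde O$ hides logarithms and constants depending on $\beta,\kappa_1,\kappa_2$.

**Theorem 5.** *Fix $\beta\ge1$, $0<\kappa_1\le2^{-\beta}/3$ and $\kappa_2\ge1+4^\beta$.*

*(a) Suppose an algorithm has expected regret at most $B$ on all stationary instances satisfying (1). Then for every integer $L\ge1$, its worst-case expected regret under $L$ changes is at least $\frac1{64}T(1\wedge L/B)^{1/\beta}$.*

*(b) For $T^{\beta/(\beta+1)}\le B\le T$, UCB on a subsample of $\lceil B\rceil$ arms has expected regret $\tilde O(B+T(L/B)^{1/\beta})$ for all $L$.*

The proof is in Appendix C. The algorithm in (b) is the subsampled UCB studied by Bayati et al. (2020).

At the optimal stationary regret $B=T^{\beta/(\beta+1)}$, the best rate is thus $T\wedge(L+1)^{1/\beta}T^{\beta/(\beta+1)}$. With $\mu^*$ known, Suk and Kim obtain $(L+1)^{1/(\beta+1)}T^{\beta/(\beta+1)}$. Their assumption that the top value is known therefore cannot be dropped.

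## 6 Comparing Oblivious vs. Adaptive Adversaries

When $L$ and $V$ are known, the three adversaries are equally hard. Taking $B=\sqrt T\vee\rho(L,V)$ gives $\Phi_B^{\rm full}(L,V)\lesssim B$. The separations in this paper arise only because the amount of change is unknown.

Now take $B=\sqrt T$ and bound only the variation. Against an action-adaptive adversary, the oblivious rate survives up to $V\approx T^{1/4}$ and no further. Against a fully adaptive adversary, it is lost by a factor $(V\sqrt T)^{1/15}$ as soon as the variation affects the rate at all.

The numbers of best-arm switches and of significant shifts are at most $L$. Theorem 1 therefore also rules out extending the guarantees for those measures to adaptive adversaries.

Two gaps remain. We have not optimized the logarithmic factors. Also, when the variation constraint is active, our bounds differ by a polynomial in $K$.

## A Lower Bound Analysis (Proofs of Theorem 1 and Lemma 2)

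### A.1 Steering the Posterior (Proof of Lemma 2)

We prescribe the conditional law $\pi_s$ of $\theta_s$ given $X_{<s}$, and then realize it by a coupling. Rare large biases will offset the posterior drift of common small ones, in the spirit of randomized multilevel debiasing (Rhee and Glynn, 2015).

**• A box of posteriors.** For $j\in[J]$, put
$$b_j:=2^{J-j}\Delta,\qquad h_j:=\frac{\Delta^2}{32Jb_j},\qquad u_j:=\frac{\Delta^2}{4Jb_j^2}\ \ (j<J),\qquad u_J:=\frac14 .$$
Then $\sum_ju_j\le1/3$, $\sum_ju_jb_j^2\le\Delta^2/2$, and $h_j/b_j\le u_j/8$.

Describe a law $\pi$ on $\{0,\pm b_1,\dots,\pm b_J\}$ by the coordinates
$$w_j:=\pi(|\theta|=b_j),\qquad F_j:=\mathbb E_\pi[\theta\,\mathbf 1\{|\theta|\le b_j\}].$$
Its mean is $F_1$. With $F_{J+1}:=0$, we have
$$\pi(\pm b_j)=\tfrac12\Big(w_j\pm\frac{F_j-F_{j+1}}{b_j}\Big),\qquad\pi(0)=1-\sum_jw_j.\tag{2}$$

Consider the box defined by $|w_j-u_j|\le u_j/2$ and $|F_j|\le h_j$ for all $j$. In it, $|F_j-F_{j+1}|/b_j\le3h_j/b_j\le3u_j/8$ and $\sum_jw_j\le1/2$. So every point of the box defines a probability law through (2), and this law satisfies
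$$\pi(\pm b_j)\ge u_j/16,\qquad\mathbb E_\pi\theta^2\le\tfrac34\Delta^2,\qquad|\mathbb E_\pi\theta|\le h_1\le2^{-J}\Delta.\tag{3}$$

**• The process.** Let $\pi_1$ be the center of the box, and draw $\theta_1\sim\pi_1$. Given $\pi_s$, with mean $m_s$, and the outcome $X_s$, define
$$\pi_s^+(\theta):=\pi_s(\theta)\,\frac{1+\theta X_s}{1+m_sX_s}.$$
Obtain $\pi_{s+1}$ from $\pi_s^+$ by resetting to its central value each coordinate that has left its range. Draw $\theta_{s+1}$ given $\theta_s$ from a maximal coupling of $\pi_s^+$ and $\pi_{s+1}$.

Both laws are functions of $X_{\le s}$. By induction and Bayes' rule, conditionally on $X_{\le s}$, the variable $\theta_s$ has law $\pi_s^+$ and $\theta_{s+1}$ has law $\pi_{s+1}$. Claim 1 holds by construction, and claims 2 and 3 follow from (3).

Let $\partial_sw_j$ and $\partial_sF_j$ be the absolute amounts by which the coordinates are reset at step $s$. The change in $\pi(0)$ is at most the sum of the other changes, so (2) gives
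$$\mathbb P(\theta_{s+1}\ne\theta_s\mid X_{\le s})=\mathrm{TV}(\pi_s^+,\pi_{s+1})\le\sum_j\Big(\partial_sw_j+\frac{2\,\partial_sF_j}{b_j}\Big).\tag{4}$$

**• Counting changes.** For any function $\varphi$,
$$\mathbb E_{\pi_s^+}\varphi-\mathbb E_{\pi_s}\varphi=\frac{X_s\,\mathrm{Cov}_{\pi_s}(\varphi,\theta)}{1+m_sX_s}.$$
Given $X_{<s}$, this increment has mean zero and second moment $\mathrm{Cov}_{\pi_s}(\varphi,\theta)^2/(1-m_s^2)$. By (3) and $|m_s|\le1/2$, the second moment is at most $\Delta^2\mathbb E_{\pi_s}\varphi^2$. This is at most $\Delta^4$ for the coordinate $F_j$, and at most $\frac32u_j\Delta^2$ for $w_j$.

Let $Z_s$ be a centered coordinate with range $[-h,h]$. Let $Z_s^+$ be its value before resetting, and let $\sigma^2$ bound the second moment of its increments. Then
$$h|Z_{s+1}-Z_s^+|\le(Z_s^+)^2-Z_{s+1}^2,\qquad\mathbb E(Z_s^+)^2\le\mathbb EZ_s^2+\sigma^2 .$$
Since $Z_1=0$, telescoping gives $\mathbb E\sum_{s\le n}|Z_{s+1}-Z_s^+|\le n\sigma^2/h$. Hence
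$$\mathbb E\sum_{s\le n}\partial_sw_j\le3\Delta^2n,\qquad\mathbb E\sum_{s\le n}\partial_sF_j\le32Jb_j\Delta^2n.$$
By (4), the expected number of changes is at most $(3J+64J^2)\Delta^2n$. This proves claim 4. ∎

### A.2 Planting a Bias Process

Fix $\Delta\in(0,1]$. The **baseline** $\mathbb P_0$ is the stationary Bernoulli instance in which arm $1$ has mean $1/2+\Delta/4$ and all others have mean $1/2$. Its regret is at most $B$. So some arm $a\ne1$ has a total number of pulls $N$ with
$$\mathbb E_0N\le\frac{8B}{K\Delta}.\tag{5}$$
If $\mathbb E_0N>T/2$, the baseline itself has regret at least $\Delta T/8$, which suffices for both attacks below. We therefore assume $\mathbb E_0N\le T/2$.

To **plant** a bias process, give arm $a$ mean $(1+\theta_s)/2$ after $s-1$ pulls, and return $(1+X_s)/2$ on its $s$-th pull. This is a rested adversary. The baseline is the case $\theta\equiv0$.

Let $\omega$ collect the agent's seed and the reward sequences of the other arms. It is independent of the bias process. Let $E_{t,s}$ be the event that $a_t\ne a$ and that $a$ was pulled exactly $s-1$ times before round $t$. This event is determined by $(\omega,X_{<s})$, and $\sum_{t,s}\mathbf 1_{E_{t,s}}=T-N$. When $\theta_s=\Delta$, every other arm has gap at least $\Delta/4$. Thus
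$$\mathbf R_T\ge\frac\Delta4N^+,\qquad\text{where }N^+:=\sum_{t,s}\mathbf 1\{E_{t,s},\ \theta_s=\Delta\}.\tag{6}$$

### A.3 An Action-Adaptive Attack

**Lemma 6.** *Let $k,G,\tau$ be positive integers with $kG\tau\ge64B/(K\Delta)$. Suppose that either $\tau=1$, or both $G\ge k$ and $\tau\Delta^2\le1/\Lambda$. Then some rested action-adaptive adversary with $L_T\le2k$ and $V_T\le k\Delta$ forces $\mathbb E\mathbf R_T\gtrsim T\Delta/G$.*

*Proof.* Split the first $kG\tau$ pulls into $k$ groups, each made of $G$ blocks of length $\tau$. Independently in each group, give one uniformly chosen block the bias $\pm\Delta$, with a uniform sign. All other biases are $0$. The biases are drawn in advance, so the adversary is action-adaptive, and it respects both budgets.

Let $Z_g$ be the likelihood ratio of the outcomes in the first $g$ groups with respect to $\mathbb P_0$. Let $\Pi_s:=\prod_u(1+\Delta X_u)$, where $u$ ranges over the indices before $s$ in the block of $s$. For $s$ in group $g$,
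$$\mathbb P(E_{t,s},\ \theta_s=\Delta)=\frac1{2G}\,\mathbb E_0[\mathbf 1_{E_{t,s}}Z_{g-1}\Pi_s].\tag{7}$$

Let $\mathcal E$ be the event that $N<kG\tau$, that $Z_g\ge1/2$ for all $g$, and that $\Pi_s\ge e^{-2}$ for all $s\le T\wedge kG\tau$. We claim that $\mathbb P_0(\mathcal E)\ge3/4$.

By (5), $\mathbb P_0(N\ge kG\tau)\le1/8$. If $\tau=1$, then $Z_g=\Pi_s=1$ and the claim follows.

In the other case, the likelihood ratio of a group is an average of $G$ independent variables. Each has mean $1$ and variance
$$\tfrac12\big[(1+\Delta^2)^\tau+(1-\Delta^2)^\tau\big]-1\le\cosh(\tau\Delta^2)-1\le\Lambda^{-2}.$$
So $\mathbb E_0(Z_k-1)^2\le\exp(k/(G\Lambda^2))-1\le1/100$. Doob's inequality gives $\mathbb P_0(\min_gZ_g<1/2)\le1/25$. Next, $\ln\Pi_s\ge\Delta\sum_uX_u-\tau\Delta^2$. By Hoeffding's inequality, $\mathbb P_0(\Pi_s<e^{-2})\le e^{-\Lambda/2}=T^{-10}$. A union bound proves the claim.

Summing (7) over $t$ and $s$ gives
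$$\mathbb EN^+\ge\frac{e^{-2}}{4G}\,\mathbb E_0[(T-N)\mathbf 1_{\mathcal E}]\ge\frac{e^{-2}T}{16G}.$$
Now apply (6). ∎

### A.4 A Fully Adaptive Attack

**Lemma 7.** *For $2\le M\le B^{2/3}$, some rested fully adaptive adversary with $L_T\le M$ and $V_T\le M^{5/2}/B$ forces $\mathbb E\mathbf R_T\gtrsim TM/(B\log^2M)$.*

*Proof.* Let $J$ be the least integer with $4^J\ge M$. Put
$$\Delta:=\frac{2^{-32}M}{BJ^2},\qquad n:=\lfloor2^{12}B/\Delta\rfloor.$$
Then $n\Delta^2\le2^{-20}M/J^2$ and $2^{J-1}\Delta\le2^{-32}M^{3/2}/B\le1/2$. Plant the process of Lemma 2. By claim 1, each change moves the mean by at most $M^{3/2}/B$.

By claim 3 and the chain rule, the KL divergence of $X_{\le n}$ from uniform signs is at most $n4^{-J}\Delta^2\le2^{-20}$. By Pinsker's inequality, their total variation distance is at most $2^{-10}$. Also, $\mathbb P_0(N>n)\le2^{-10}$ by (5). We can therefore couple the planted run with the baseline run so that, with probability at least $1-2^{-9}$, they have the same actions and $N\le n$.

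It follows that $\mathbb E[T-N]\ge3T/8$. Since $E_{t,s}$ is determined by $(\omega,X_{<s})$, claim 2 gives
$$\mathbb EN^+\ge\mathbb E[T-N]/64\ge3T/512.$$

Finally, freeze the mean of arm $a$ instead of making change number $\lfloor M\rfloor+1$. Both budgets now hold surely. By claim 4, the expected number of changes in the first $n$ pulls is at most $67\cdot2^{-20}M\le2^{-9}M$. So freezing alters the run with probability at most $2^{-9}+2^{-9}$. Since $N^+\le T$, the frozen adversary still has $\mathbb EN^+\ge T/512$. Now apply (6). ∎

### A.5 Combining the Attacks (Proof of Theorem 1)

It suffices to force each term of $\Phi_B^{\mathsf x}$ separately, capped at $T$. The term $B$ is forced by definition.

**• The term $\rho$.** This is the standard oblivious construction. Assume $\rho>0$, and let $\Delta:=\rho/(4T)\le1/4$ and $w:=\lceil1/(12\Delta^2)\rceil$. In each window of $w$ rounds, a fresh fair coin gives arm $1$ or arm $2$ mean $1/2+\Delta$. All other means are $1/2$. Then $L_T\le12\Delta^2T\le L$ and $V_T\le12\Delta^3T\le V$.

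Before any round, the two values of the current coin give histories with KL divergence at most $6\Delta^2(w-1)\le1/2$. So the agent misses the best arm with probability at least $1/4$. The regret is at least $\rho/16$.

In the remaining terms, a budget $M<2$ can be ignored, because then $KTM/B\lesssim B$.

**• The term $M=L\wedge V$.** Apply Lemma 6 with $\Delta=\tau=1$, $k=\lfloor M/2\rfloor$ and $G=\lceil64B/(Kk)\rceil$. The regret is $\gtrsim T\wedge KTM/B$. This also proves the second claim of the theorem.

**• The term $M=L\wedge(BV)^\gamma$.** If $(BV)^\gamma\le V$, the previous case covers it. Otherwise $M\le B^{\gamma/(1-\gamma)}$. Note also that $M^{1/\gamma}/B\le V$.

For $\gamma=2/5$, apply Lemma 7.

For $\gamma=1/3$, we have $M\le\sqrt B$. Apply Lemma 6 with
$$k=G=\lfloor M/2\rfloor,\qquad\Delta=\frac{k^2}{64\Lambda B},\qquad\tau=\Big\lfloor\frac1{\Lambda\Delta^2}\Big\rfloor.$$
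Its hypothesis holds because $kG\tau\ge k^2/(2\Lambda\Delta^2)=32B/\Delta$. The variation is at most $k\Delta\le M^3/B\le V$. The regret is $\gtrsim TM/(\Lambda B)$. ∎

## B Layered Elimination Regret Analysis (Proof of Theorem 3)

### B.1 Preliminaries

Consider a stream after $n$ samples. Let $x_s$ be the mean of its arm when sample $s$ was drawn. Define the noise $\xi_s:=y_s-x_s$ and the forecast error $r_s:=x_s-f_s$.

For an interval $I$ of samples, let $\ell_I$ and $v_I$ be the number of changes and the total variation of $(x_s)_{s\in I}$. Put $z_I:=v_I\sqrt{|I|}$ and $S_I:=\sum_Ir_s^2$, and let $\bar r_I$ and $\bar x_I$ denote averages over $I$. We drop the subscript when $I=[n]$, so that $\ell\le L_T$ and $v\le V_T$. By Hölder's inequality, any disjoint intervals satisfy
$$\sum_I\big(\ell_I\wedge z_I^{2/3}\big)\le\Psi:=1+\ell\wedge v^{2/3}n^{1/3}.\tag{8}$$

With sums over $I\in\mathcal P_\tau$, define
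$$Q_\tau:=\sum_I|I|\,\bar r_I^2,\qquad A_\tau:=\frac1\tau\sum_I\Big(\sum_{s\in I}r_s\Big)^2,$$
$$C_\tau:=\frac1\tau\sum_I\Big(\sum_{s\in I}r_s\Big)\Big(\sum_{s\in I}\xi_s\Big),\qquad U_\tau:=\frac1\tau\sum_I\sum_{\substack{s,s'\in I\\ s\ne s'}}\xi_s\xi_{s'}.$$
Let $P:=\sum_{s\le n}r_s\xi_s$. Expanding $y_s-f_s=r_s+\xi_s$ gives
$$D_\tau-U_\tau=A_\tau+2C_\tau-(S+2P)/\tau.\tag{9}$$

### B.2 Concentration

Each event below has probability $1-O(1/T)$. There are at most $T^3$ possible streams $(m,i,a)$.

**• Event $\mathcal E_1$.** Let $g_s^\tau$ be $2/\tau$ times the sum of the noises that precede $s$ in its block. The event states that
$$\Big|\sum_{s\in I}g_s\xi_s\Big|\le2\sqrt\Lambda\,\Big(\big(\textstyle\sum_Ig_s^2\big)^{1/2}+1/T\Big)\tag{10}$$
for every stream, every interval $I$, and each of the sequences $g_s=1$, $g_s=r_s$, $g_s=x_s-x_{\min I}$ and $g_s=g_s^\tau$ for $2\le\tau\le T$.

To bound its probability, pad each stream to length $T$ with noiseless samples. Each $g_s$ is determined before $y_s$ is drawn, and $|g_s|\le2$. For fixed $\lambda>0$, Hoeffding's lemma gives $|\sum g_s\xi_s|\le\frac\lambda8\sum g_s^2+\Lambda/\lambda$, except with probability $2e^{-\Lambda}$. Let $z\in[1/T,3\sqrt T]$ be the bracket in (10). Then (10) follows from the value $\lambda=2^k\sqrt\Lambda$ with $1/z\le2^k<2/z$. Take a union bound over streams, intervals, sequences, and the $O(\log T)$ possible values of $k$.

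On $\mathcal E_1$ we have
$$\Big|\sum_I\xi_s\Big|\le3\sqrt{\Lambda|I|},\qquad|2P|\le S/2+O(\Lambda),\qquad|U_\tau|\le14\Lambda\sqrt{n/\tau}.\tag{11}$$
The last bound uses $U_\tau=\sum_sg_s^\tau\xi_s$ and $|g_s^\tau|\le6\sqrt{\Lambda/\tau}$, which follows from the first.

**• Event $\mathcal E_2$.** Consider the $[0,1]$-valued sequences $Z_t$ given by
$$\delta_t(a_t),\qquad\mathbf 1\{i_t=i\},\qquad\tfrac12\mathbf 1\{i_t=i\}\big(2|\mu_t(a_t)-f_{t,i}(a_t)|-2^{-i}\big)_+ .$$
Let $\bar Z_t$ be the conditional mean of $Z_t$ given the past and $\mu_t$. The event states that, for each sequence and each interval of rounds,
$$\sum Z_t\le2\sum\bar Z_t+2\Lambda\qquad\text{and}\qquad\sum\bar Z_t\le2\sum Z_t+2\Lambda.$$
Its probability is bounded by Markov's inequality, since $e^{Z_t-2\bar Z_t}$ and $e^{\bar Z_t/2-Z_t}$ have conditional mean at most $1$.

**• Event $\mathcal E_3$ (action-adaptive adversaries only).** Let $h$ be the total number of updates and restarts so far. The event states that after every round, for every stream and every $\tau$,
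$$|C_\tau|\le\sqrt{\Lambda(h+1)Q_\tau}.\tag{12}$$

To bound its probability, condition on both seeds. The sequence $Y_t-\mu_t(a_t)$ is still a martingale difference sequence. A *transcript* lists the rounds of the restarts, and the rounds and new forecast values of the updates. There are at most $T^{3h}$ transcripts with $h$ entries.

A transcript determines the whole run apart from the rewards, by induction on $t$. The forecasts, the value of $m$ and the agent's seed determine $(i_t,a_t)$. The past actions and the adversary's seed determine $\mu_t$.

So a transcript, a round, a stream and a scale $\tau$ determine a fixed vector $g$. It equals $\frac1\tau\sum_{s\in I}r_s$ on the rounds that supply the samples of block $I$, and $0$ on all other rounds. By the Azuma–Hoeffding inequality,
$$\Big|\sum_tg_t(Y_t-\mu_t(a_t))\Big|\le\sqrt{\Lambda(h+1)}\,\|g\|_2$$
except with probability $2T^{-40(h+1)}$. Take a union bound over all choices. For the true transcript, the left side is $|C_\tau|$ and $\|g\|_2^2\le Q_\tau$. This gives (12).

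### B.3 Analysis of the Lazy Forecaster

**Lemma 8.** *On $\mathcal E_1$, every interval $I$ inside a run satisfies*
$$\Big|\sum_Ir_s\Big|\lesssim\sqrt{\Lambda|I|},\qquad S_I\lesssim\Lambda\big(1+\ell_I\wedge z_I^{2/3}\big).\tag{13}$$
*Moreover, $H\lesssim\Lambda\Psi$ and $S\lesssim\Lambda^2\Psi$.*

*Proof.* The forecast of the run passed the test on $I\setminus\{\max I\}$. Together with (11), this gives the first bound.

The forecast is constant on $I$, so
$$S_I=|I|\bar r_I^2+\sum_I(x_s-\bar x_I)^2\lesssim\Lambda+z_I^2.$$
We apply this to pieces of $I$ in two ways. Cutting $I$ at its changes gives $S_I\lesssim\Lambda(1+\ell_I)$. Alternatively, if $z_I>0$, cut $I$ greedily into at most $k=\lceil z_I^{2/3}\rceil$ pieces of variation at most $v_I/k$. This gives $S_I\lesssim k\Lambda+z_I^2/k^2$. The second bound follows.

The set $\mathcal C$ always consists of consecutive grid points. Its size therefore at least halves between successive updates, and a phase has $O(\Lambda)$ updates.

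Suppose a phase $I_0$ has $z_{I_0}\le1$, and let $c$ be the grid point nearest to $x_{\min I_0}$. For every interval $I\subseteq I_0$,
$$\Big|\sum_I(y_s-c)\Big|\le3\sqrt{\Lambda|I|}+|I|v_{I_0}+1\le5\sqrt{\Lambda|I|}.$$
So $c$ survives. Every completed phase thus has $z_{I_0}>1$, and hence also $\ell_{I_0}\ge1$. By (8), $H\lesssim\Lambda\Psi$. Summing (13) over the runs gives $S\lesssim\Lambda(H+\Psi)\lesssim\Lambda^2\Psi$. ∎

### B.4 Relating the Certificate to the Forecast Error

For $\alpha\in(0,1]$, define
$$W_\alpha:=\sum_{s\le n}\alpha\,(2|r_s|-\alpha)_+ .$$
Each summand is at most $r_s^2$ and at most $2\alpha|r_s|$. Hence
$$W_\alpha\le S\wedge2\alpha\sqrt{nS}.\tag{14}$$

**Lemma 9.** *On $\mathcal E_1$:*

*(a) $\hat S\lesssim\Lambda^2\Psi$;*

*(b) $W_\alpha\lesssim\Lambda\big(\hat S+v+(\alpha nv)^{2/5}\big)$;*

*(c) if $\mathcal E_3$ also holds, then $W_\alpha\lesssim\Lambda\big(\hat S+h+v+(\alpha nv)^{1/3}\big)$.*

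*Proof.* Put $\zeta_I:=\min\{\ell_I,z_I,z_I^{2/3}\}$ and $\Omega_\tau:=H+\sum_{I\in\mathcal P_\tau}\zeta_I$. We first show, block by block, that
$$|A_\tau-S|+|C_\tau-P|\lesssim\Lambda\Omega_\tau.\tag{15}$$

Suppose $|I|=\tau$ and $z_I\le1$, so that $\zeta_I=z_I$. The block contributes $\sum_I(x_s-\bar x_I)^2\le z_I$ to $S-A_\tau$. To $C_\tau-P$ it contributes
$$(\bar x_I-x_{\min I})\sum_I\xi_s-\sum_I(x_s-x_{\min I})\xi_s .$$
By (10) and (11), this is $O(\sqrt\Lambda(z_I+1/T))$.

For any other block, the contributions to each of $A_\tau$, $S$, $C_\tau$ and $P$ are $O(\Lambda(1+\ell_I\wedge z_I^{2/3}))$, by (10), (11) and (13). If $z_I>1$, this is $O(\Lambda\zeta_I)$. If $z_I\le1$, it is $O(\Lambda)$, and the block is one of at most $H$ short blocks. Summing over blocks proves (15).

By (9) and (15), $D_\tau-U_\tau=(1-1/\tau)(S+2P)+O(\Lambda\Omega_\tau)$. With (11), this gives
$$S/4-O(\Lambda\Omega_\tau)\le D_\tau-U_\tau\le3S/2+O(\Lambda\Omega_\tau).\tag{16}$$
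The definition of $\hat S$ and (11) also give
$$D_\tau-U_\tau\le\hat S+28\Lambda\sqrt{n/\tau}.\tag{17}$$

**• Part (a).** By (8), $\Omega_\tau\le H+\Psi$. By (11) and (16), $\hat S\lesssim S+\Lambda(H+\Psi)$. Now apply Lemma 8.

**• Part (b).** We have $\Omega_\tau\le\hat S+v\sqrt\tau$. So (16) and (17) give
$$S\lesssim\Lambda\big(\hat S+\sqrt{n/\tau}+v\sqrt\tau\big).$$
Choose $\tau$ to balance the last two terms, rounded up and clipped to $[2,T]$. If the balancing value exceeds $T$, both terms are at most $1\le\hat S$. If it is below $2$, both are at most $2v$. In every case,
$$S\lesssim\Lambda\big(\hat S+v+v^{1/2}n^{1/4}\big).$$
If $v^{1/2}n^{1/4}\le\hat S+v$, use $W_\alpha\le S$. Otherwise $S\lesssim\Lambda v^{1/2}n^{1/4}$, and (14) gives
$$W_\alpha\le S^{3/5}\big(2\alpha\sqrt{nS}\big)^{2/5}\lesssim\Lambda(\alpha nv)^{2/5}.$$

**• Part (c).** By (13), the short blocks cost $A_\tau\ge Q_\tau-O(\Lambda H)$. By (12), $2|C_\tau|\le Q_\tau/8+8\Lambda(h+1)$. Since $|x_s-\bar x_I|\le v_I\wedge1$, we have $S\le Q_\tau+\tau v$. With (11) and $\tau\ge2$, it follows that
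$$(S+2P)/\tau\le\tfrac34Q_\tau+\tfrac32v+O(\Lambda).$$
Substituting these three bounds in (9) and using (17) gives
$$Q_\tau\lesssim v+\Lambda\big(\hat S+h+\sqrt{n/\tau}\big).$$
The summand of $W_\alpha$ is $2\alpha$-Lipschitz in $r_s$. Replacing each $r_s$ by its block average therefore gives $W_\alpha\le Q_\tau+2\alpha\tau v$. Balance $\sqrt{n/\tau}$ against $\alpha\tau v$, rounding and clipping as in (b). Their common value at the balance point is $(\alpha nv)^{1/3}$. ∎

### B.5 Bounding the Per-Episode Regret

Define
$$d_{t,i}:=\max_{a\in\mathcal G_{t,i}}\big(2|\mu_t(a)-f_{t,i}(a)|-2^{-i}\big)_+,\qquad\mu_{t,i}^*:=\max_{a\in\mathcal G_{t,i}}\mu_t(a).$$
For two arms of $\mathcal G_{t,i}$, the difference of their layer-$i$ forecasts is within $2^{-i}+d_{t,i}$ of the difference of their means.

If the best arm of $\mathcal G_{t,i}$ is dropped, a retained arm has a forecast larger by more than $2^{-i}$. So in all cases $\mu^*_{t,i+1}\ge\mu_{t,i}^*-d_{t,i}$. Also, every arm of $\mathcal G_{t,i+1}$ has mean at least $\mu_{t,i}^*-2^{1-i}-d_{t,i}$. Together, these give
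$$\delta_t(a)\le2^{2-i}+\sum_{j<i}d_{t,j}\qquad\text{for all }a\in\mathcal G_{t,i}.$$
Since $2^i\varepsilon/2\le q_i\le2^i\varepsilon$, the conditional mean of $\delta_t(a_t)$ is at most $4(m+1)\varepsilon+\sum_{i<m}d_{t,i}$.

Work on $\mathcal E_1\cap\mathcal E_2$, and also on $\mathcal E_3$ if the adversary is action-adaptive. Note that $T\varepsilon^2\ge B^2/T\ge1$. An episode with $m=0$ has regret at most $T=T\varepsilon$.

Fix an episode with $m\ge1$, and discard its last round at a cost of $1$. At the end of the remaining rounds, each of its streams has $\hat S\le T\varepsilon^2$. Let $W^*$ be the largest value of $W_{2^{-i}}$ over its streams $(i,a)$ at that time.

Each pair $(i,a)$ with $a\in\mathcal G_{t,i}$ is drawn with probability at least $q_i/K$. So $\mathcal E_2$ gives
$$\sum_td_{t,i}\lesssim\frac K{q_i}\big(K2^iW^*+\Lambda\big)\lesssim\frac{K^2(W^*+\Lambda)}\varepsilon .$$
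Using $\mathcal E_2$ again, and $1/\varepsilon\le T\varepsilon$, the regret of the episode is $\tilde O(T\varepsilon+W^*/\varepsilon)$.

We now bound $W^*$. By $\mathcal E_2$, a stream of layer $i$ has $2^{-i}n\le2T\varepsilon+2\Lambda\lesssim T\varepsilon$. Since $H\le\hat S$, the restart test allows at most $T\varepsilon^2$ updates in each stream of this or any earlier episode. Hence $h=\tilde O(T\varepsilon^2)$. Let $\gamma=\gamma_{\mathsf x}$ be the exponent for the type of the adversary. By (14) and Lemmas 8 and 9,
$$W^*\le\tilde O\Big(T\varepsilon^2+L_T\wedge\big(V_T+(T\varepsilon V_T)^\gamma\big)\Big).$$
After division by $\varepsilon$, the second term is decreasing in $\varepsilon$, and $\varepsilon\ge B/T$. The regret of the episode is therefore
$$\tilde O\Big(T\varepsilon+\frac TB\Big(L_T\wedge\big(V_T+(BV_T)^\gamma\big)\Big)\Big).\tag{18}$$

### B.6 Summing Regret Over Episodes

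The first episode has $T\varepsilon<2B$. A later episode with parameter $\varepsilon$ starts only after some certificate exceeds $T\varepsilon^2/4$. By Lemma 9(a),
$$T\varepsilon^2\lesssim\Lambda^2\big(1+L_T\wedge V_T^{2/3}T^{1/3}\big),\qquad\text{so}\qquad T\varepsilon\lesssim\Lambda\big(\sqrt T+\rho(L_T,V_T)\big).$$
There are at most $1+\log_2T$ episodes. Summing (18) over them proves Theorem 3. ∎

## C Infinite-Armed Regret Analysis (Proof of Theorem 5)

### C.1 Lower Bound

Let $\mathbb P(Z\le x)=x^\beta$ on $[0,1]$, and let $\varepsilon:=\frac14\wedge(L/(32B))^{1/\beta}$. Let $\nu_0$ be the law of $1/2-Z/4$. It satisfies (1) with top value $1/2$.

Let $\nu'$ be the law of a variable that equals $1/2+\varepsilon-\varepsilon Z$ with probability $p$, and $0$ otherwise. Choose $p\in[1/3,1]$ so that $\nu'$ and $\nu_0$ have the same mean. Put
$$\nu_1:=(1-\varepsilon^\beta)\nu_0+\varepsilon^\beta\nu',$$
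whose top value is $1/2+\varepsilon$. Under $\nu_1$, the probability of a gap below $x$ is at most $(1+4^\beta)x^\beta$. It is at least $\frac13(x/2)^\beta$ for $x\le2\varepsilon$, and at least $\frac34x^\beta$ for $2\varepsilon<x\le1$. So $\nu_1$ satisfies (1).

Use the reservoir $\nu_1$ with Bernoulli rewards, and call an arm *special* if it was drawn from $\nu'$. After the first reward $y$ of a special arm, the adversary redraws its mean from the posterior of $\nu_0$ given $y$. The means of $\nu'$ and $\nu_0$ agree, so each arm's reward sequence has exactly the law it has in the stationary instance $\nu_0$.

In that instance, the first pull of a new arm costs $\mathbb EZ/4\ge1/8$ in expectation. The agent therefore samples at most $8B\wedge T$ arms in expectation. Each is special with probability $\varepsilon^\beta$, independently of the decision to sample it. So the expected number of special arms sampled is at most $(L\wedge T)/4$.

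Every round that is not the first pull of a special arm plays a mean of at most $1/2$, and so costs at least $\varepsilon$. There are at least $3T/4$ such rounds in expectation. Stopping the adversary after $L$ changes alters the run with probability at most $1/4$. The regret remains at least $\varepsilon T/2$, which proves (a).

### C.2 Upper Bound

Sample $k=\lceil B\rceil$ arms and pull each once. Afterwards, play the arm that maximizes its empirical mean plus $\sqrt{\Lambda/n}$, where $n$ is its number of pulls. Put
$$\varepsilon:=\Big(\frac{8(L+1+\ln T)}{\kappa_1k}\Big)^{1/\beta}.$$
We show that the expected regret is $\tilde O(k+\varepsilon T)$. This suffices because $TB^{-1/\beta}\le B$. We may assume $\varepsilon<1$, so that $(L+1)/k\le\varepsilon$.

With probability $1-O(1/T)$, two things hold. By a Chernoff bound, more than $L$ sampled arms have initial gap below $\varepsilon$. By the Azuma–Hoeffding inequality, the first $n$ noises of each arm sum to at most $\sqrt{\Lambda n}$ in absolute value, for all $n$.

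One of these good arms is never changed, so its index is always at least $\mu^*-\varepsilon$. Consider an arm that is pulled $n$ times in total. Comparing indices at its last pull shows that it contributes regret at most
$$1+\varepsilon n+2\sqrt{\Lambda n}.\tag{19}$$

We now sum over three kinds of arms.

- At most $L$ arms are changed. By (19), they contribute at most $L+\varepsilon T+2\sqrt{\Lambda LT}$, and $\sqrt{LT}\le k+TL/k\le k+\varepsilon T$.
- Unchanged arms with gap at most $2\varepsilon$ contribute at most $2\varepsilon T$.
- By (19), an unchanged arm with gap $\delta>2\varepsilon$ contributes at most $36\Lambda/\delta$. Since $\beta\ge1$ and $\varepsilon\ge1/T$, (1) gives $\mathbb E[\delta^{-1}\mathbf 1\{\delta>2\varepsilon\}]\le1+\kappa_2\ln T$ for an initial gap $\delta$. These arms therefore contribute $\tilde O(k)$ in expectation.

This proves (b). ∎

## D Verifying Remark 1 for Exponential Weights

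The lower bound is the second claim of Theorem 1. For the upper bound, we use EXP3-SIX and follow the analysis of Neu (2015), with the learning rate fixed at $\eta=B/(KT)$. Starting from the uniform distribution, draw $a_t\sim p_t$ and set
$$\hat c_t(a):=\frac{(1-Y_t)\mathbf 1\{a_t=a\}}{p_t(a)+\eta},\qquad p_{t+1}(a):=\Big(1-\frac1T\Big)\frac{p_t(a)e^{-\eta\hat c_t(a)}}{\sum_{a'}p_t(a')e^{-\eta\hat c_t(a')}}+\frac1{KT}.$$

Let $u$ be an arm sequence with at most $L$ switches. Telescoping $\ln p_t(u_t)$ on each constant piece of $u$ gives
$$\sum_t\big(\langle p_t,\hat c_t\rangle-\hat c_t(u_t)\big)\le\frac{(L+1)\ln(KT)+2}\eta+\frac\eta2\sum_{t,a}\hat c_t(a).$$
Here $\langle p_t,\hat c_t\rangle=1-Y_t-\eta\sum_a\hat c_t(a)$, and $\mathbb E\sum_a\hat c_t(a)\le K$.

Put $z=\eta(1-Y_t)\mathbf 1\{a_t=a\}/p_t(a)$. Then $\eta\hat c_t(a)\le z/(1+z)\le\ln(1+z)$. So for each fixed $u$,
$$\mathbb E\exp\Big(\eta\sum_t\big(\hat c_t(u_t)-1+\mu_t(u_t)\big)\Big)\le1.$$
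There are at most $(KT)^{L+1}$ such sequences. The expected maximum of the inner sum over $u$ is therefore at most $(L+1)\ln(KT)/\eta$.

Apply these bounds to the realized sequence of best arms, which has at most $L$ switches. For $B\gtrsim\sqrt{KT}$, we obtain
$$\mathbb E\mathbf R_T\le\frac{2(L+1)\ln(KT)+2}\eta+\frac32\eta KT\lesssim\Big(B+\frac{KLT}B\Big)\log T.\qquad∎$$
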